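\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Ex}{\mathbb{E}}

\title{The Cost of a Small Advantage in Consensus with Bounded Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the consensus problem, $n$ nodes with $s$ memory states each must learn their majority bit through random pairwise communications. Br\^anzei and Peres showed that time $O(\log n)$ and $O(n\log (n)/s)$ communications suffice when $s$ is small and the majority has a constant advantage. For a polynomially small advantage their communication bound becomes $O(n\log n)$, which three states already achieve.

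We determine the optimal cost for advantage $n^{-\sigma}$, for every fixed $\sigma\in(0,1/2)$ and all $3\le s\le\log n$. If the updates that a node makes without communicating are deterministic, as in earlier work, then $\Theta(n\log (n)\log (s)/s)$ communications are necessary and sufficient. Our protocol runs in time $O(\log n\log s)$. This is optimal for its amount of communication, even with unlimited memory.

We also show that randomness is worth exactly a factor of order $\log s$ when $s\le\log\log n$. If every transition may be random, with nonzero probabilities at least $1/s$, then the optimal communication is $\Theta(n\log (n)/s)$. The optimal time at this cost is still $\Theta(\log n\log s)$.
\end{abstract}

\section{Introduction}

Population protocols~\cite{AADFP} describe large systems of simple agents that meet in random pairs. A central task is consensus: each of $n$ nodes receives a bit, and all of them must come to believe the more frequent one. The difficulty depends on the \emph{advantage} of the input, which is the difference between the two counts divided by $n$.

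We use the model of Fanti, Holden, Peres, and Ranade~\cite{FHPR}, where nodes can save communication by staying silent. Each state carries a belief bit and is either \emph{calling} or \emph{silent}. A node starts in a state determined by its input and has a Poisson clock of rate one. If the clock rings in a calling state, the node calls a uniformly random other node, and both update their states. This counts as one communication. If it rings in a silent state, the node updates alone, for free. Consensus is reached at the first time from which all beliefs equal the majority bit forever, and we count the communications up to that time.

All updates in~\cite{FHPR} are deterministic. More generally, a protocol has \emph{deterministic waiting} if its silent updates are deterministic. Such a protocol may flip coins during calls, and its initial states may also depend on random seeds that are independent of the input. Logarithms are natural, and w.h.p.\ means with probability $1-o(1)$.

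The three state protocol~\cite{AAE} reaches consensus w.h.p.\ in time $O(\log n)$ with $O(n\log n)$ communications whenever the advantage is $\omega(n^{-1/2}\log n)$. For constant advantage, \cite{FHPR} proved a lower bound of $\Omega(n\log (n)/s)$ communications when the number of states is $s<\log_2\log_2 n-O(1)$. Br\^anzei and Peres~\cite{BP} matched it. Their protocol has deterministic waiting and uses time $O(\log n)$ and $O(n\log(n)/s)$ communications, for $s=O((\log n)^\theta)$ with $\theta<1/2$.

For a vanishing advantage $\rho>n^{-\sigma}$ with $\sigma<1/2$, the final corollary of~\cite{BP} gives
\begin{equation}\label{eq:BP}
\text{time } O\Bigl(\log n+s\log\frac1\rho\Bigr)\quad\text{and}\quad O\Bigl(\frac ns\Bigl(\log n+s\log\frac1\rho\Bigr)\Bigr)\text{ communications}.
\end{equation}
When $\rho$ is polynomially small, these bounds show no benefit from the extra memory. We prove that the coefficient $s$ of $\log(1/\rho)$ can be lowered to $\log s$ in both bounds, and no further.

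\begin{theorem}[Main Theorem]\label{thm:main}
Fix $\sigma\in(0,1/2)$, let $3\le s\le\log n$, and consider inputs with advantage at least $n^{-\sigma}$. Among $s$-state protocols with deterministic waiting, the optimal number of communications for reaching consensus w.h.p.\ is
\[
\Theta\Bigl(n\log n\cdot\frac{\log s}{s}\Bigr).
\]
A deterministic protocol attains it in time $O(\log n\log s)$. Every protocol that uses this order of communication needs time $\Omega(\log n\log s)$, whatever its memory and randomness.
\end{theorem}

Theorem~\ref{thm:main} follows from bounds for a general advantage. A \emph{$(T,C)$-protocol for advantage $\rho$} is one that, on every input with advantage at least $\rho$, reaches consensus by time $T$ using at most $Cn$ communications, with probability at least $2/3$. We call such a run \emph{successful}. The value $T=\infty$ allows any finite time.

\begin{theorem}\label{thm:general}
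There is an absolute constant $c>0$ such that the following hold for large $n$.
\begin{enumerate}
\item[(a)] Fix $\sigma\in(0,1/2)$. For $3\le s\le\log n$ and advantage at least $\rho\ge n^{-\sigma}$, a deterministic $s$-state protocol reaches consensus w.h.p.\ in time $O(\tau)$ with $O(n\tau/s)$ communications, where $\tau=\log n+\log s\cdot\log(1/\rho)$.
\item[(b)] Let $1/n\le\rho\le10^{-6}$ and $T,C\ge1$. Every $(T,C)$-protocol for advantage $\rho$, with any memory and randomness, satisfies
\[
T\ge c\,\log(1/\rho)\cdot\log\Bigl(2+\frac{\log(1/\rho)}{C}\Bigr).
\]
\item[(c)] Let $1/n\le\rho\le10^{-6}$, $C\ge1$, and $3\le s\le\log n$. Every $(\infty,C)$-protocol for advantage $\rho$ with $s$ states and deterministic waiting satisfies $C\ge c\log(1/\rho)\log(s)/s$.
\end{enumerate}
\end{theorem}

Deterministic waiting is essential in part (c). Making the counters of our protocol lazy removes the factor $\log s$ from the communication.

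\begin{theorem}\label{thm:coins}
Fix $\sigma\in(0,1/2)$, let $3\le s\le\log\log n$, and consider inputs with advantage at least $n^{-\sigma}$. Among randomized $s$-state protocols whose initial states are determined by the input and whose nonzero transition probabilities are at least $1/s$, the optimal communication is $\Theta(n\log(n)/s)$. The optimal time at this cost is $\Theta(\log n\log s)$.
\end{theorem}

\begin{remark}
The implied constants do not depend on $s$. Thus the theorems also apply when $s$ is a large constant, in which case a node is far from being able to count the $\Theta(\log n)$ doublings that the advantage has to undergo.
\end{remark}

\paragraph{Algorithm}
Let $s=2^\ell$ be large. The laziness parameter is $q=1$ for Theorem~\ref{thm:general} and $q=\ell$ for Theorem~\ref{thm:coins}. Put $r=qs$ and $\kappa=s^{-20}$, and let $J=O(\ell)$ be the least integer with $1/(J+1)!\le\kappa$.

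Bits travel along \emph{stages} $0,1,\dots,M$, where stage $i$ is meant to hold a fraction $a_i$ of the nodes. Set $a_0=a_1=1/(J+1)!$ and continue from $i=1$ as follows, until $9\ell$ gates have been placed.
\begin{itemize}
\item If $a_i<\kappa$, then $i$ is a \emph{copy stage} and $a_{i+1}=2a_i$.
\item Otherwise stages $i$ and $i+1$ form a \emph{gate}, with $a_{i+1}=a_i^2$ and $a_{i+2}=a_i^3$. Continue from $i+2$.
\end{itemize}
After the last gate, add copy stages until reaching the first index $M$ with $a_M\ge1/r$. Each gate starts with $a_i\in[\kappa,2\kappa)$, so $M=O(\ell^2)$.

Each node holds a belief bit and has one of four roles: \emph{candidate} with a rank in $\{0,\dots,J-1\}$, \emph{leader} (stage $0$), \emph{relay} at a stage in $\{1,\dots,M\}$, or \emph{follower} with a counter in $\{1,\dots,2s+1\}$. All nodes start as candidates of rank $0$, holding their input bits.

Candidates of rank $0$ and followers with counter at most $s$ are \emph{informed}. Followers and relays beyond the last gate are \emph{free}, and all other nodes are \emph{protected}. When a caller \emph{pushes to stage $i$}, a free callee becomes a relay at stage $i$ with the caller's bit, while a protected callee is unchanged. To \emph{retire} is to become a follower with counter $s+1$. A node whose clock rings acts as follows.
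\begin{itemize}
\item A candidate calls. If the callee is a candidate of rank $0$, the caller's rank goes up by one, and on reaching $J$ it becomes a leader. Otherwise the caller becomes a follower with counter $1$.
\item A leader calls and pushes to stage $1$. If the callee was informed, the leader then takes the bit that the callee held before the call.
\item A relay at a copy stage $i$ calls, pushes to stage $i+1$, and moves to stage $i+1$.
\item A relay in a gate $(i,i+1)$ calls, and retires unless the callee is at stage $i$. In that case:
\begin{itemize}
\item from stage $i$, it stores the callee's bit next to its own and moves to stage $i+1$;
\item from stage $i+1$, it takes the majority of its two bits and the callee's bit, and moves to stage $i+2$.
\end{itemize}
\item A relay at stage $M$ silently becomes a follower with counter $1$.
\item A follower with counter at most $2s$ silently increments it with probability $1/q$.
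\item A follower with counter $2s+1$ calls. If the callee is informed, the caller takes its bit and retires.
\end{itemize}
There are $4s+O(\ell^2)\le5s$ states, and for $q=1$ every update is deterministic.

\subsection{Overview}

A gate multiplies a small advantage by about $3/2$, but it leaves polynomially fewer relays, as a function of $s$. Copying restores their number in time $O(\log s)$. One passage through all the stages thus gains a power of $s$ in time $O(\log^2s)$.

The stages must be reused many times, and this is the main difficulty. Every gate triples the relative error in the number of relays, so a cycle of stages would be unstable. In our protocol only the bits travel in a cycle, from the last stage through the informed followers back to the leaders. The rate at which relays enter the first stage is fixed by the number of leaders. The analysis has three phases:
\begin{description}
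\item[I.] The advantage grows by a factor $s$ every $O(\log^2s)$ time units, until it is of order $s^{-2}$.
\item[II.] After $O(s)$ more time units, the last $\ell$ gates see very few wrong bits.
\item[III.] A linear potential function of the wrong bits then decays exponentially.
\end{description}

For the lower bounds, we show that when calls are made at rate $1/s$ per node, the number of inputs that a typical node has heard from needs time $\Omega(\log s)$ per doubling. This alone is not enough, since a node can also learn from \emph{not} being called. We therefore couple two runs with opposite majorities. A call made in only one run goes to a node that is uniformly random given the other run, and we treat it as one more differing input. The runs then stay close for time $\Omega(\log s\log(1/\rho))$. With deterministic waiting, a constant fraction of the nodes must keep communicating at rate $\Omega(1/s)$ throughout this period.

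\subsection{Related literature}

The closest works are~\cite{BP} and~\cite{FHPR}. From~\cite{BP} we take the division into leaders and followers, the counters that mark a follower as informed, and the use of a linear potential function for the last errors. Differential equations for consensus protocols appear earlier in~\cite{PVV}.

For constant advantage, \cite{FHPR} achieves $O(n)$ communications with $O((\log\log n)^3)$ states. Alternating majority-of-three steps with regrowth of a sparse set of nodes comes from that paper, where every round has its own states. Amplification by repeating a small gate is classical~\cite{Valiant}. Our lower bounds use two further ideas from~\cite{FHPR}: wrong nodes that never call are expensive to correct, and with few states every reachable state soon becomes common. For the second, see also~\cite{Doty,AAEGR}.

Message lower bounds for synchronous gossip are known for rumor spreading~\cite{KSSV} and for aggregates such as the maximum~\cite{CP}. The proof in~\cite{CP} divides time into stages according to the number of messages, as Lemma~\ref{lem:spread} does. Recently, \cite{dRSSV} obtained nearly optimal tradeoffs between time and sample size for synchronous consensus dynamics. In that model every node samples in every round.

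\section{Differential equations}\label{sec:ode}

In Sections~\ref{sec:ode}--\ref{sec:finish} we assume $s_0\le s=2^\ell\le\log n$, where $s_0$ is a large absolute constant. The input has advantage at least $\rho\ge n^{-\sigma}$, and all times lie in $[0,\log^2n]$.

\medskip
\noindent\textbf{Notation}: We write $\nu$ for a deterministic quantity of size $n^{-1/2+o(1)}$, which may grow from one occurrence to the next. It absorbs factors $e^{O(\ell^2)}$ and powers of $\log n$. It is $o(\rho)$ and is smaller than every fixed power of $1/s$. We track the following fractions of the $n$ nodes:
\begin{itemize}
\item $c_j$, $x_i$, $\gamma_j$: candidates of rank $j$, nodes at stage $i$, and followers with counter $j$.
\item $\Gamma$: informed nodes; $b$: protected nodes; $h$: leaders and relays at copy stages.
\item $p_i$, $p_i'$: nodes at the second stage of the gate $(i,i+1)$ that hold at least one wrong bit, and two wrong bits, respectively.
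\end{itemize}
A hat, as in $\hat x_i$, restricts the count to nodes with the wrong belief. Let $\mu_i=1$ if stage $i$ is protected and $\mu_i=1+h$ if it is free. We say that $\dot z=F$ holds \emph{up to $\nu$} if $|z(t)-z(0)-\int_0^tF|\le\nu$ for all $t$.

\begin{lemma}\label{lem:ode}
On an event $\mathcal E$ of probability $1-o(1)$, the following hold up to $\nu$:
\begin{align}
\dot c_0&=-c_0, & \dot c_j&=c_0c_{j-1}-c_j,\label{eq:c}\\
\dot x_1&=(1-b)x_0-x_1, & \dot x_{i+1}&=(2-b)x_i-\mu_{i+1}x_{i+1}\quad(i\text{ a copy stage}),\label{eq:copy}\\
\dot\gamma_1&=f-(1/q+h)\gamma_1, & \dot\gamma_j&=\gamma_{j-1}/q-(1/q+h)\gamma_j\quad(2\le j\le s),\label{eq:gamma}
\end{align}
where $f=x_M+(1-c_0)\sum_jc_j$. The hatted variables satisfy the same linear equations, with the coefficients $c_0$, $1-c_0$, $b$, $h$ left unhatted. For the leaders,
\begin{equation}\label{eq:leader}
\dot x_0=c_0c_{J-1},\qquad \dot{\hat x}_0=c_0\hat c_{J-1}+x_0\hat\Gamma-\Gamma\hat x_0 .
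\end{equation}
For each gate $(i,i+1)$,
\begin{equation}\label{eq:gate}
\begin{gathered}
\dot x_{i+1}=x_i^2-x_{i+1},\qquad \dot p_i=2x_i\hat x_i-\hat x_i^2-p_i,\qquad \dot p_i'=\hat x_i^2-p_i',\\
\dot x_{i+2}=x_ix_{i+1}-\mu_{i+2}x_{i+2},\qquad
\dot{\hat x}_{i+2}=p_i\hat x_i+p_i'(x_i-\hat x_i)-\mu_{i+2}\hat x_{i+2}.
\end{gathered}
\end{equation}
Moreover, the numbers of calls, of counter increments, and of calls from followers to informed nodes stay within $n\nu$ of the integrals of their rates.
\end{lemma}
\begin{proof}
Each right side is the drift of the variable, with an error $O(1/n)$ because a node does not call itself. For instance, a relay at a copy stage moves forward and recruits its callee with probability $1-b+O(1/n)$. Each free node is overwritten at rate $h+O(1/n)$.

Each variable, and each of the three counts divided by $n$, has jumps of size at most $2/n$ at total rate at most $n$. Its martingale part therefore has variance at most $4\log^2(n)/n$. By Doob's inequality, this part ever exceeds $n^{-1/2}\log^2n$ in absolute value with probability $O(\log^{-2}n)$. There are $O(\log n)$ variables.
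\end{proof}

We work on $\mathcal E$ until Phase III. If $\dot z=F-\mu z$ holds up to $\nu$ and $\mu\ge0$, then
\begin{equation}\label{eq:voc}
z(t)=e^{-\int_{t_1}^t\mu}z(t_1)+\int_{t_1}^te^{-\int_u^t\mu}F(u)\,du\pm2\nu .
\end{equation}
The error bound follows from integration by parts, since the kernel is monotone in $u$ and at most $1$. We call $F$ the \emph{forcing term} of $z$.

\begin{lemma}\label{lem:cascade}
Let $z_1,\dots,z_k$, with $k=O(\ell^2)$, satisfy equations of this form with forcing terms $F_j$ and decay rates at least $1/100$. Let $\alpha\ge0$ and $E(t)=\alpha e^{-(t-t_1)/200}+\nu$. Suppose that $z_j(t_1)\le E(t_1)$ and $F_j\le2\max\{E,z_1,\dots,z_{j-1}\}$ on $[t_1,t_2)$, for every $j$. Then $z_j\le e^{O(\ell^2)}E$ on $[t_1,t_2]$ for every $j$.
\end{lemma}
\begin{proof}
We have $\int_{t_1}^te^{-(t-u)/100}E(u)\,du\le200E(t)$. So if $z_1,\dots,z_{j-1}\le AE$ with $A\ge1$, then \eqref{eq:voc} gives $z_j\le403AE$.
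\end{proof}

The exact solution of \eqref{eq:c} is $e^{-t}(1-e^{-t})^j/j!$. For the hatted variables it is multiplied by the initial fraction of wrong nodes. Apply Lemma~\ref{lem:cascade} with $\alpha=0$ to the deviations from these solutions, taken with both signs. This gives
\begin{equation}\label{eq:cand}
c_j=\frac{e^{-t}(1-e^{-t})^j}{j!}\pm\nu,\qquad \sum_jc_j\le e^{1-t}+\nu,\qquad \frac{c_j}2-\hat c_j\ge\frac\rho2c_j-\nu .
\end{equation}
Since $\int_0^\infty e^{-2u}(1-e^{-u})^{J-1}\,du/(J-1)!=1/(J+1)!$, equation \eqref{eq:leader} yields
\begin{equation}\label{eq:x0}
a_0-e^{-2t}-\nu\le x_0(t)\le a_0+\nu .
\end{equation}

\begin{lemma}\label{lem:density}
At all times $h\le3/r$ and $\sum_ix_i\le5/r$. There is $t_0=O(\ell^2)$ such that $x_M(t)\ge1/(2r)$ for $t\ge t_0$.
\end{lemma}
\begin{proof}
Let $z_i=x_i-a_i$. For $i\ge1$, its forcing term is the inflow to stage $i$ minus $\mu_ia_i$. By the definition of the $a_i$, this is at most $2\max\{0,z_0,\dots,z_{i-1}\}$. As $z_0\le\nu$, Lemma~\ref{lem:cascade} with $\alpha=0$ gives $x_i\le a_i+\nu$. The $a_i$ sum to $O(\ell\kappa)$ over the protected stages. Over the free stages other than $M$ they sum to less than $a_M<2/r$. The first two claims follow.

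For $t\ge40\ell$, these bounds together with \eqref{eq:cand} and \eqref{eq:x0} give $b\le s^{-19}$ and $x_0\ge(1-s^{-19})a_0$. Let $e_i=3/r$ for free stages and $e_i=0$ for protected ones. Define allowed deficits by $d_0=s^{-19}$ and
\begin{align*}
d_{i+1}&=d_i+s^{-19}+e_{i+1}&&\text{if $i=0$ or $i$ is a copy stage},\\
d_{i+1}&=2d_i,\quad d_{i+2}=3d_i+e_{i+2}&&\text{if $(i,i+1)$ is a gate}.
\end{align*}
No gate follows a free stage, and $3^{9\ell}\le s^{15}$. Hence $d_i\le(M+1)s^{-4}+3M/r\le1/4$.

If each earlier $x_j$ were equal to $(1-d_j)a_j$, then the inflow to stage $i$ would be at least $(1-d_i+e_i)a_i\ge\mu_i(1-d_i)a_i$. The inflows are increasing and $2$-Lipschitz in the earlier $x_j$, for the maximum norm. So Lemma~\ref{lem:cascade} applies to the variables $(1-d_i)a_i-x_i$, $i\ge1$, with $t_1=40\ell$ and $\alpha=1$. After $O(\ell^2)$ time units they are at most $1/(4r)$, and then $x_M\ge3/(4r)-1/(4r)$.
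\end{proof}

Next we solve \eqref{eq:gamma}. By \eqref{eq:voc}, each successive counter value adds at most $2\nu$ to the error, so
\begin{equation}\label{eq:informed}
\Gamma(t)=c_0(t)+\int_0^t\pi(u,t)f(u)\,du\pm\nu,\qquad
\pi(u,t)=e^{-\int_u^th}\;\mathbb P\Bigl(\mathrm{Poisson}\Bigl(\frac{t-u}q\Bigr)<s\Bigr).
\end{equation}
The same formula holds for $\hat\Gamma$, with $\hat c_0$ and $\hat f$. By Markov's inequality,
\begin{equation}\label{eq:pi}
\pi(u,t)\ge e^{-3/2}/2\ge1/9\qquad\text{when }t-u\le r/2 .
\end{equation}

\begin{lemma}\label{lem:Gamma}
At all times $\Gamma\ge1/100$.
\end{lemma}
\begin{proof}
For $t\le1$ use $c_0\ge1/e-\nu$. For $1\le t\le r/2$ use \eqref{eq:informed}, \eqref{eq:pi}, and $\int_0^1(1-c_0)c_0\ge0.19$. For $t\ge r/2$ we have $t-r/4\ge t_0$, so the interval $[t-r/4,t]$ contributes at least $\frac r4\cdot\frac1{2r}\cdot\frac19=\frac1{72}$ to \eqref{eq:informed}.
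\end{proof}

\section{Phase I}

We measure progress by $Y=\Gamma/2-\hat\Gamma$. The majority of three independent bits, each wrong with probability $\epsilon$, is wrong with probability $g(\epsilon)=3\epsilon^2-2\epsilon^3$. The function $g$ is increasing and $3/2$-Lipschitz on $[0,1]$. Also $g(1/2-\theta)=1/2-3\theta/2+2\theta^3$, which is at most $1/2-11\theta/8$ for $0\le\theta\le1/4$. Its iterates therefore satisfy
\begin{equation}\label{eq:iterate}
g^{\circ3k}(1/2-\theta)\le1/2-\min\{2^k\theta,1/4\}\qquad(0\le\theta\le1/2).
\end{equation}
For a stage $i$ that is not the second stage of a gate, let $\epsilon_i(\theta)=g^{\circ k}(1/2-\theta)$, where $k$ is the number of gates before stage $i$.

\begin{lemma}\label{lem:amplify}
Let $\theta\in[0,1/2]$ and $t_1\le t$. Suppose that $Y\ge0$ on $[0,t)$ and $Y\ge\theta$ on $[t_1,t)$. Then every such stage satisfies
\[
\hat x_i(t)\le\epsilon_i(\theta)\,x_i(t)+e^{O(\ell^2)}\,\theta\,e^{-(t-t_1)/200}+\nu .
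\]
\end{lemma}
\begin{proof}
Let $z_i=\hat x_i-\epsilon_ix_i$. We bound the forcing terms on $[t_1,t)$.

\medskip
\noindent\emph{Case 1}: The leaders. By \eqref{eq:leader}, $z_0$ has decay rate $\Gamma\ge1/100$ and forcing term
\[
c_0(\hat c_{J-1}-\epsilon_0c_{J-1})+x_0(\theta\Gamma-Y).
\]
At time $u$ the first summand is at most $\theta e^{-u}+\nu$, by \eqref{eq:cand}. The second is nonpositive.

\medskip
\noindent\emph{Case 2}: Stage $1$ and the successors of copy stages. The forcing term of $z_1$ is $(1-b)z_0$. If $i$ is a copy stage, that of $z_{i+1}$ is $(2-b)z_i$.

\medskip
\noindent\emph{Case 3}: A gate $(i,i+1)$. Write $\epsilon=\epsilon_i$, and insert between $z_i$ and $z_{i+2}$ the variables
\[
y=p_i-(2\epsilon-\epsilon^2)x_{i+1},\qquad y'=p_i'-\epsilon^2x_{i+1}.
\]
By \eqref{eq:gate}, their forcing terms are $(2x_i-\hat x_i-\epsilon x_i)z_i$ and $(\hat x_i+\epsilon x_i)z_i$. Both coefficients lie in $[0,2]$. Since $g(\epsilon)=\epsilon(2\epsilon-\epsilon^2)+(1-\epsilon)\epsilon^2$, the forcing term of $z_{i+2}$ is
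\[
(p_i-p_i')z_i+x_i\bigl(\epsilon y+(1-\epsilon)y'\bigr)\le2\max\{0,z_i,y,y'\}.
\]

First take $\theta=0$ and start at time $0$, when all these variables vanish. Lemma~\ref{lem:cascade} shows that they are at most $\nu$ on $[0,t]$. Passing to a general $\theta$ changes each variable by at most $\alpha=2(3/2)^{9\ell}\theta$. We can therefore apply Lemma~\ref{lem:cascade} again, from time $t_1$ and with this $\alpha$.
\end{proof}

\begin{proposition}\label{prop:phase1}
There is $T_1=O(\ell\log(1/\rho)+\ell^2)$ such that $Y(t)\ge s^{-2}$ for all $t\ge T_1$.
\end{proposition}
\begin{proof}
By \eqref{eq:informed} and \eqref{eq:cand},
\begin{equation}\label{eq:Y}
Y(t)\ge\frac\rho2c_0(t)+\int_0^t\pi(u,t)\Bigl[\frac\rho2(1-c_0)c_0+\frac{x_M}2-\hat x_M\Bigr](u)\,du-\nu .
\end{equation}
Suppose $Y\ge0$ on $[0,t)$. Lemma~\ref{lem:amplify} with $\theta=0$ gives $x_M/2-\hat x_M\ge-\nu$ on $[0,t]$, so we may discard any part of the integral at a cost of $\nu$. Put $\theta_0=\min\{\rho/100,s^{-2}\}$, and note that $\nu=o(\theta_0)$. We draw two conclusions.

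\medskip
\noindent(i) If $t\le r/2$, then $Y(t)\ge\theta_0$. This follows from the candidate terms in \eqref{eq:Y}, as in the first two cases of Lemma~\ref{lem:Gamma}.

\medskip
\noindent(ii) Choose $\Delta=O(\ell^2)$ with $\Delta\ge t_0+1$, large enough that the middle term in Lemma~\ref{lem:amplify} is at most $\theta$ after $\Delta-1$ time units. Suppose that $t\ge\Delta$ and $Y\ge\theta$ on $[t-\Delta,t)$, where $\theta_0\le\theta\le s^{-2}$. Then $Y(t)\ge\theta':=\min\{s\theta,s^{-2}\}$. Indeed, on $[t-1,t]$, Lemmas~\ref{lem:density} and~\ref{lem:amplify} and inequality \eqref{eq:iterate} give
\[
\frac{x_M}2-\hat x_M\ge\frac{\min\{s^3\theta,1/4\}}{2r}-\theta-\nu\ge\Bigl(\frac s{8q}-2\Bigr)\theta'\ge10\,\theta'.
\]
The claim follows from \eqref{eq:Y} and \eqref{eq:pi}.

\medskip
The path of $Y$ is right-continuous and piecewise constant. If it ever falls below $\theta_0$, there is a first such time, and since $\Delta\le r/2$ this contradicts (i) or (ii). Hence $Y\ge\theta_0$ always. Induction with (ii) now gives $Y(t)\ge\min\{s^k\theta_0,s^{-2}\}$ for $t\ge k\Delta$. Take $k=\lceil\log(100/\rho)/\log s\rceil$ and $T_1=k\Delta$.
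\end{proof}

\section{Phases II and III: Removing the Last Errors}\label{sec:finish}

\subsection{Phase II}

Call the last $\ell$ gates \emph{late}, and take $\theta=s^{-2}$. By \eqref{eq:iterate}, the first $6\ell$ gates bring $\epsilon_i$ down to at most $1/4$. Since $3g(\epsilon)\le(3\epsilon)^2$, the next $2\ell$ gates bring it down to at most $(3/4)^{s^2}\le e^{-s}$. Let $T_2=T_1+400s$. By Lemmas~\ref{lem:Gamma} and~\ref{lem:amplify}, on $\mathcal E$ we have for all $t\ge T_2$
\begin{equation}\label{eq:good}
\Gamma\ge\frac1{100}\qquad\text{and}\qquad\hat x_i\le\delta:=2e^{-s}+n^{-2/5}\quad\text{for every late gate }(i,i+1).
\end{equation}

\subsection{Phase III}

A node is \emph{bad} if it holds a wrong bit. A bad node at the second stage of a gate is a \emph{single} or a \emph{double}, according to its number of wrong bits. Once no bad node is left, none can appear, and consensus has been reached.

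Let $L=(s+1+M)/\ell\le2s/\ell$ and $B=1600q$. For large $s$ we have $B^L\le e^{s/3}\le n^{1/3}$, and so $\delta B^L\le1$. Give each bad node a height:
\[
H=\begin{cases}
J-j&\text{for a candidate of rank }j,\\
-j&\text{for a follower with counter }j\le s,\\
-(s+1+i)+kL&\text{for a node at stage $i$ that has passed $k$ late gates},\\
-(j+M+1)&\text{for a follower with counter }j>s.
\end{cases}
\]
Here a node has passed all the gates before its stage. A double also counts as having passed its own gate, and a single does not. Stage $M$ has height $0$, and $|H|\le3s$ always. Let $\Lambda$ be the sum of $B^H$ over the bad nodes.

\begin{lemma}\label{lem:potential}
In every configuration satisfying \eqref{eq:good}, the drift of $\Lambda$ is at most $-\Lambda/(200q)$.
\end{lemma}
\begin{proof}
When a node changes its role, rank, stage, or counter, or copies a bit, regard it as removed and created anew. Since $\Gamma\ge1/100$, each bad node is removed at rate at least $1/(100q)$. Each newly created bad node is assigned a bad parent, as follows.
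\begin{center}
\begin{tabular}{l|l}
Parent&Children\\\hline
informed node, as callee&leader; counter $s+1$\\
candidate of rank $j$&rank $j+1$ (leader if $j+1=J$); counter $1$\\
leader&stage $1$\\
copy stage $i$&stage $i+1$\\
first stage of a gate&single (parent is caller or callee); double$^*$; counter $s+1$\\
single&next stage$^*$; counter $s+1$\\
double&next stage; counter $s+1$\\
stage $M$&counter $1$\\
counter $j\le2s$&counter $j+1$
\end{tabular}
\end{center}
A parent has at most four kinds of children, and produces each kind at rate at most $2$. A parent of height $H$ has children of height at most $H-1$, except for the starred children at a late gate $(i,i+1)$, which have height $H-1+L$. To produce these, the parent must call a bad node at stage $i$. This happens at rate at most $2\hat x_i\le2\delta\le2B^{-L}$. So each bad node contributes at most $B^H(8/B-1/(100q))=-B^H/(200q)$ to the drift.
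\end{proof}

\begin{proposition}\label{prop:upper}
W.h.p.\ the protocol reaches consensus by a time
\[
T_3=O\bigl(\ell\log(1/\rho)+q\log n+qs\log(2q)\bigr)
\]
and makes $O(n+nT_3/r)$ calls up to that time.
\end{proposition}
\begin{proof}
Let $T_3=T_2+200q(2\log n+6s\log B)$, which is less than $\log^2n$. Start at $T_2$ and stop when \eqref{eq:good} first fails. By Lemma~\ref{lem:potential}, the stopped process $e^{(t-T_2)/(200q)}\Lambda(t)$ is a supermartingale. We have $\Lambda\le nB^{3s}$, and $\Lambda\ge B^{-3s}$ whenever a bad node exists. By Markov's inequality, the probability that $\mathcal E$ holds and a bad node remains at time $T_3$ is at most $1/n$.

On $\mathcal E$, the candidates make $O(n)$ calls by \eqref{eq:cand}. The leaders and relays call at total rate at most $5n/r$, by Lemma~\ref{lem:density}. A follower needs $s$ new increments before each call in which it reaches an informed node, and increments occur at total rate at most $n/q$. Lemma~\ref{lem:ode} thus gives $\int_0^{T_3}\gamma_{2s+1}\Gamma\le T_3/r+\nu$. Since $\Gamma\ge1/100$, the followers account for $O(nT_3/r)$ calls.
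\end{proof}

Given a budget of $s$ states, run the protocol with the largest power of two that is at most $s/5$. If this is below $s_0$, use the three state protocol instead. Taking $q=1$ proves Theorem~\ref{thm:general}(a). Taking $q=\ell$ gives time $O(\log n\log s)$ and $O(n\log(n)/s)$ communications when $s\le\log\log n$. These are the upper bounds of Theorem~\ref{thm:coins}.

\section{Lower Bounds}

We attach two independent random variables to every ring: a uniform \emph{target} among the other nodes, used only if the ring is a call, and a \emph{coin} that decides any random update. Let $N(t)$ be the number of calls up to time $t$. For $\eta\in[1/n,10^{-12}]$, we combine time and communication into
\[
\Psi(t)=\frac{60\,t}{\log(1/\eta)}+\frac{3N(t)}{\eta n}.
\]

\subsection{Spread of Information}

Give each node a number $K_v$, initially $1$. At a call between $u$ and $v$, replace both numbers by $K_u+K_v$. Then $K_v$ bounds the number of nodes linked to $v$ by a chain of calls at increasing times. Let $\bar K$ be the average of the $K_v$.

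\begin{lemma}\label{lem:spread}
For every protocol and every initial configuration, $\Ex\int_0^\infty e^{-\Psi}\,d\bar K\le1/10$.
\end{lemma}
\begin{proof}
We divide time into epochs $j=0,1,\dots$ so that, with $\lambda_j=8^j/\log2$,
\begin{equation}\label{eq:invariant}
\frac1n\sum_ve^{K_v/\lambda_j}\le2\qquad\text{at the start of epoch }j.
\end{equation}
This holds for $j=0$. During epoch $j$, let $z_v=e^{K_v/(2\lambda_j)}$. Let $P$ be the set of nodes that have taken part in a call of this epoch, and let $A=\frac1n\sum_{v\in P}z_v$. The epoch ends when it has lasted $t_*=\log(1/\eta)/20$, or has seen $\lceil\eta n\rceil$ calls, or has $A\ge1$, whichever comes first.

Before the epoch ends, the average of the $z_v$ is at most $\sqrt2+1$. If it ends with a call between $u$ and $v$, both get the value $z_uz_v$. Since $\sqrt{z_uz_v}\le(z_u+z_v)/2$ and all values are at least $1$, the average of $z_v^{1/2}$ at the end is at most $\sqrt2+1$. By Jensen's inequality the average of $z_v^{1/4}$ is at most $2$, which is \eqref{eq:invariant} for $j+1$.

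Now condition on the start of the epoch. A call made by $u$ increases $A$ in expectation by at most $\frac{2z_u}n\cdot\frac{(\sqrt2+1)n}{n-1}\le5z_u/n$. Each clock has rate one, so callers in $P$ contribute a drift of at most $5A$. The callers outside $P$ are at most $2\eta n$ distinct nodes, each with its value from the start of the epoch. By Cauchy--Schwarz and \eqref{eq:invariant}, their values $z_u$ sum to at most $2\sqrt\eta\,n$. Measure time from the start of the epoch and freeze $A$ at its end. We obtain
\[
\Ex A(t)\le10\sqrt\eta+5\int_0^t\Ex A(u)\,du .
\]
Gronwall's inequality gives $\Ex A(t_*)\le10\sqrt\eta\,e^{5t_*}=10\eta^{1/4}\le1/100$.

This has two consequences. First, $\bar K$ grows during the epoch by at most $2\lambda_jA(t_*)$, whose expectation is at most $\lambda_j/50$. Second, with probability at least $0.99$ the epoch ends with $A<1$, and then $\Psi$ has grown by at least $3$. So each epoch multiplies $e^{-\Psi}$ by a factor whose conditional expectation is at most $e^{-3}+0.01\le1/16$. Every bounded time interval meets finitely many epochs. The expectation in the lemma is therefore at most $\sum_j16^{-j}\lambda_j/50<1/10$.
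\end{proof}

\subsection{Two Coupled Runs}

Let $1/n\le\rho\le10^{-6}$, and choose $m\in[\rho n,3\rho n]$ with the same parity as $n$. \emph{Mark} $m$ uniformly random nodes. Give the bit $0$ to a uniformly random half of the others, and the bit $1$ to the rest. In run $i\in\{0,1\}$ the marked nodes receive the bit $i$, so the majority is $i$ with advantage at least $\rho$. The two runs share all seeds, clocks, targets, and coins. Write $N_i$ and $\Psi_i$ for the quantities of run $i$.

\begin{proposition}\label{prop:close}
Let $C\ge1$ and suppose that
\begin{equation}\label{eq:cheap}
\frac{120\,T}{\log(1/\eta)}+\frac{18\,C}\eta\le\frac12\log\frac1\rho .
\end{equation}
Let $\zeta$ be the minimum of $T$ and the first time at which $\max\{N_0,N_1\}\ge2Cn$. With probability at least $0.98$, at all times $t\le\zeta$ the runs differ in the states of at most $n/6$ nodes and $|N_0(t)-N_1(t)|\le n/12$.
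\end{proposition}
\begin{proof}
A call is \emph{one-sided} if the same ring is silent in the other run. The \emph{sources} of run $i$ are the pairs $(w,0)$ with $w$ marked, and the pairs $(w,t')$ such that the other run makes a one-sided call to $w$ at time $t'$. A source $(w,t')$ \emph{reaches} $v$ at time $t\ge t'$ if $w$ is linked to $v$ by a possibly empty chain of calls of run $i$ at increasing times in $(t',t]$. A call of run $i$ is \emph{tainted} if a source of that run reaches one of its participants just before it.

We claim that a node whose states differ is reached by a source in each run. This holds at time $0$. We check it for run $0$ by induction over the rings. If a ring is a tainted call in run $0$, both participants are reached afterwards. If it is an untainted call, both participants agree in the two runs before it, and hence after it. If it is silent in run $0$ and a call in run $1$, then the ringing node already differed and the target becomes a source. A ring that is silent in both runs creates no new difference.

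In particular, every one-sided call is tainted in the run that makes it. Let $Q(t)$ be the total number of tainted calls in the two runs up to time $t$. The set reached in run $0$ gains at most one node per tainted call, so
\begin{equation}\label{eq:Q}
\#\{\text{nodes that differ at time }t\}\le m+Q(t),\qquad|N_0(t)-N_1(t)|\le Q(t).
\end{equation}

Let $\omega=e^{-\Psi_0-\Psi_1}$. Let $W_i<\infty$ be the expected sum of $\omega(t)$ over the times $t\le T$ of tainted calls of run $i$. Consider a source $(w,t')$ of run $0$ with $t'>0$. Run $0$ does not use the target of this ring. Thus, given the past, the ringing node, and the entire future of run $0$, the node $w$ is uniform among $n-1$ choices.

Restart the numbers $K_v$ of run $0$ at time $t'$. A later call between $u$ and $v$ at time $t$ is tainted by this source for at most $K_u+K_v$ choices of $w$, and this number is the jump of $n\bar K$ at the call. Moreover, $\omega(t)\le\omega(t')e^{-(\Psi_0(t)-\Psi_0(t'))}$. By Lemma~\ref{lem:spread} and the strong Markov property, the calls tainted by this source have conditional expected weight at most $2\omega(t')/10$.

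Similarly, given all of run $0$, each node is marked with probability at most $2m/n$. The sources at time $0$ therefore contribute at most $2m/10$. Summing over the sources,
\[
W_0\le(m+W_1)/5,\qquad\text{and symmetrically}\qquad W_1\le(m+W_0)/5 .
\]
Hence $W_0+W_1\le m/2$. Since $N_i(\zeta)\le3Cn$, condition \eqref{eq:cheap} gives $\omega(\zeta)\ge\sqrt\rho$. So $\Ex Q(\zeta)\le m/(2\sqrt\rho)\le0.0015\,n$, and $Q(\zeta)\le n/12$ with probability at least $0.98$. Now use \eqref{eq:Q}.
\end{proof}

On the event of Proposition~\ref{prop:close}, the runs cannot both have reached consensus by time $\zeta$. If in addition $\zeta<T$, both have made more than $Cn$ calls by then, so they cannot both be successful.

\begin{proof}[Proof of Theorem~\ref{thm:general}(b)]
We may assume $T\le n$. W.h.p.\ there are at most $2Tn$ rings by time $T$, so we may also assume $C\le2T$, at a cost of $o(1)$ in the success probability. Take $\eta=10^{-12}(2+T/C)^{-1/2}$. The left side of \eqref{eq:cheap} is then $O(T/\log(2+T/C))$.

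Suppose \eqref{eq:cheap} holds. With probability at least $1/3-0.02-o(1)$, both runs are successful and the event of Proposition~\ref{prop:close} occurs. Then $\zeta=T$ and both runs have reached consensus by time $\zeta$, a contradiction. Thus \eqref{eq:cheap} fails, and $T=\Omega(\log(1/\rho)\log(2+T/C))$. In particular $T=\Omega(\log(1/\rho))$. Substituting this inside the last logarithm completes the proof.
\end{proof}

\subsection{Deterministic Waiting}

Calls made after consensus are not counted, so we must rule out that they repair errors which have not yet appeared. A node is \emph{at risk} if, when nobody calls it, it has probability at least $n^{-1/5}$ of holding the wrong belief within the next $(\log n)/2$ time units and before making any call.

\begin{lemma}\label{lem:coupon}
Consider a run at a finite stopping time.
\begin{enumerate}
\item[(a)] Fix $0<\beta<\alpha\le1$. Take a set of at least $n^\alpha$ nodes, which may depend on the past and on all clocks and coins. W.h.p.\ at least $n^{\alpha-\beta}/\log n$ of them are not called during the next $\beta n\log n$ calls.
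\item[(b)] If at least $n^{0.8}$ nodes are at risk, then w.h.p.\ consensus has not yet been reached.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Condition on the clocks and coins. When $j$ nodes of the set remain uncalled, a call hits one of them with probability at most $j/(n-1)$. So the number of calls needed to leave fewer than $n^{\alpha-\beta}/\log n$ dominates a sum of independent geometric variables with mean $\beta n\log n+(1-o(1))n\log\log n$ and variance $O(n^2)$. Apply Chebyshev's inequality.

(b) W.h.p.\ at least $n^{0.59}$ of these nodes have clocks and coins that make them wrong within $(\log n)/2$ time units unless they are called. W.h.p.\ this period contains at most $0.51\,n\log n$ rings. By (a), one of those nodes is not called.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(c)]
We may assume $C\le(\log n)/20$. A state is \emph{active} if its silent updates lead to a calling state, necessarily in fewer than $s$ steps (possibly none). Otherwise it is \emph{passive}. A passive state is \emph{doomed} if its silent trajectory has the wrong belief infinitely often. Each passive state is doomed in at least one of the two runs.

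A doomed node stays doomed until it is called, and holds the wrong belief within $s$ rings. It is therefore at risk, because
\[
\mathbb P\bigl(\mathrm{Poisson}(\tfrac12\log n)\ge\log n\bigr)=n^{1/2-\log2-o(1)}\ge n^{-1/5}.
\]
Suppose a run has $n/6$ doomed nodes at some time, and start from the first such time. By Lemma~\ref{lem:coupon}(a), w.h.p.\ at least $n^{0.8}$ of them are not called during the next $\lfloor Cn\rfloor+1$ calls. If that many calls are never made, consensus is never reached. Otherwise Lemma~\ref{lem:coupon}(b) applies at the last of them. So the probability that a run is successful and ever has $n/6$ doomed nodes is $o(1)$.

Now take $T=140sC$ and $\eta=10^{-12}s^{-1/2}$. The left side of \eqref{eq:cheap} is $O(sC/\log s)$, so it suffices to show that \eqref{eq:cheap} fails. Suppose it holds.

In run $0$, sum over the active nodes the number of silent steps left before a calling state. This sum starts at most $sn$. It drops by one at each silent ring of an active node, and rises by at most $2(s-1)$ at each call. So active nodes ring at most $sn+2sN_0(\zeta)\le7sCn$ times up to $\zeta$. The expected number of these rings is $\Ex I$, where
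\[
I=\int_0^\zeta\#\{\text{active nodes in run }0\}\,dt .
\]
Hence $I<70sCn$ with probability at least $0.9$.

With probability at least $1/3-0.02-0.1-o(1)>0$, all of the following hold: both runs are successful, neither ever has $n/6$ doomed nodes, $I<70sCn$, and the event of Proposition~\ref{prop:close} occurs. Before time $\zeta$, a node that is passive in run $0$ either differs between the runs or is doomed in one of them. There are thus at most $n/2$ such nodes, and $I\ge n\zeta/2$. This gives $\zeta<T$, so the runs cannot both be successful, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\rho=n^{-\sigma}$ in Theorem~\ref{thm:general}. Part (a) gives the upper bounds. Part (c) gives $\max\{C,1\}\ge c\sigma\log(n)\log(s)/s$. The right side is at least $c\sigma\log\log n>1$, so it bounds $C$ itself. If $C=O(\log(n)\log(s)/s)$, then part (b) gives $T=\Omega(\log n\cdot\log(2+s/\log s))=\Omega(\log n\log s)$.
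\end{proof}

\subsection{Random Waiting}

The next proposition extends the lower bound of~\cite{FHPR} to random silent updates, under which a node can wait much longer than $s$ rings between calls.

\begin{proposition}\label{prop:coins}
Let $s\le\log\log n$, $\rho\le1/3$, and $C\ge1$. Suppose that an $s$-state $(\infty,C)$-protocol for advantage $\rho$ has initial states determined by the input, and that its nonzero transition probabilities are at least $1/s$. Then $C\ge\log(n)/(280s)$ for large $n$.
\end{proposition}
\begin{proof}
Assume $C\le(\log n)/20$, and use an input with $\lceil n/4\rceil$ minority nodes. Let $S_0$ consist of the initial states. Let $S_{k+1}$ be $S_k$ together with the states that one ring can produce from states in $S_k$. Then $S_s$ is closed under all transitions.

Suppose each state of $S_k$ is held by at least $\alpha_kn$ nodes at time $k$. For a transition by a call, count the ordered pairs $(u,v)$ in the required states such that, during $[k,k+1]$, the only ring of or targeted at $u$ or $v$ is one ring of $u$ with target $v$ and a suitable coin. Each pair qualifies with probability at least $e^{-4}/(sn)$. For silent transitions, and for states that are simply kept, count single nodes in the same way.

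Each such count $X$ has mean at least $\alpha_k^2n/(110s)$. Distinct events that share a node are disjoint. Any other two have joint probability at most $1+O(1/n)$ times the product of their probabilities. So $\operatorname{Var}X=O(\Ex X)$. By Chebyshev's inequality we may take $\alpha_0=1/4$ and $\alpha_{k+1}=\alpha_k^2/(220s)$. Thus w.h.p.\ each state of $S_s$ is held at time $s$ by at least $(880s)^{-2^s}n=n^{1-o(1)}$ nodes.

Consider a node that is never called, up to its own first call. Let $y\in S_s$ maximize the expected time that it spends at $y$ when started from $y$, and let $G\in[1,\infty]$ be the maximum. The time spent is exponential with mean $G$, or almost surely infinite. Choose the majority bit so that the belief of $y$ is wrong.

Measure time and calls from time $s$ onwards. Let $T=G\log(n)/20$, and let $\zeta$ be the minimum of $T$ and the time of call number $\lfloor Cn\rfloor+1$. W.h.p.\ at least $n^{0.93}$ nodes start at $y$ with clocks and coins that, if they are not called, keep them at $y$ for a total time greater than $T$ before their first call (an infinite time if $G=\infty$). By Lemma~\ref{lem:coupon}(a), w.h.p.\ at least $n^{0.8}$ of them are not called by time $\zeta$.

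If $\zeta=\infty$, consensus is then never reached. If $\zeta<\infty$, these nodes are in states from which at most $s$ silent steps lead to $y$ with probability at least $s^{-s}=n^{-o(1)}$. They are at risk, so by Lemma~\ref{lem:coupon}(b) w.h.p.\ consensus has not been reached at time $\zeta$. Since the run is successful with probability at least $2/3$, we conclude that $G<\infty$ and $\mathbb P(\zeta=T)\ge1/2$.

Let $\varphi(x)$ be the expected time until the first call of a node that starts in state $x$ and is never called. It spends expected time at most $G$ in each state, so $\varphi\le sG$ on $S_s$. The sum of $\varphi$ over the nodes drops by one in expectation at each silent ring, and rises by at most $2sG$ at each call. The expected number of rings up to $\zeta$ is $n\Ex\zeta$. By optional stopping,
\[
nT/2\le n\Ex\zeta\le nsG+(2sG+1)(Cn+1)\le7sGCn .
\]
This gives $C\ge\log(n)/(280s)$.
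\end{proof}

Proposition~\ref{prop:coins} gives the communication lower bound of Theorem~\ref{thm:coins}. The time lower bound is Theorem~\ref{thm:general}(b) with $C=O(\log(n)/s)$. This completes the proof of Theorem~\ref{thm:coins}.

\section{Concluding Remarks}

The bounds \eqref{eq:BP} retain time $O(\log n)$ and communication $O(n\log(n)/s)$ as long as $\rho\ge n^{-O(1/s)}$. We can now identify the full range of advantages for which this pair of guarantees is possible.

\begin{corollary}
Fix $\sigma\in(0,1/2)$, and let $n^{-\sigma}\le\rho\le1/3$ and $3\le s\le\log n$. Consensus can be reached w.h.p.\ in time $O(\log n)$ with $O(n\log(n)/s)$ communications if and only if $\rho\ge n^{-O(1/\log s)}$. When this holds, $s$ states suffice. If moreover $s\le\log\log n$, then for every $\rho\in[n^{-\sigma},1/3]$ the optimal communication of deterministic $s$-state protocols is
\[
\Theta\Bigl(\frac ns\Bigl(\log n+\log s\cdot\log\frac1\rho\Bigr)\Bigr).
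\]
\end{corollary}
\begin{proof}
The upper bounds are Theorem~\ref{thm:general}(a). For necessity we may assume $\rho\le10^{-6}$ and $\log(1/\rho)\ge\log(n)/\sqrt s$. With $C=O(\log(n)/s)$, Theorem~\ref{thm:general}(b) then gives $T=\Omega(\log(1/\rho)\log s)$. So $T=O(\log n)$ forces $\log(1/\rho)=O(\log n/\log s)$. The last lower bound combines Theorem~\ref{thm:general}(c) with Proposition~\ref{prop:coins}.
\end{proof}

Our constants, including $s_0$, are large, and it would be useful to have a protocol that shows the same savings for small values of $s$. We have also not determined the cost of randomized protocols with more than $\log\log n$ states, a range that Proposition~\ref{prop:coins} does not cover.

\end{document}
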